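# OVERLAPPING ARTICULATION SETS AND FACETS OF THE SYMMETRIC TRAVELLING SALESMAN POLYTOPE

Claude

*Autonomous unpublished manuscript*

Grötschel and Pulleyblank proved that cliques joined by cutnodes induce a facet of the travelling salesman polytope only if they form a simple clique tree (stars aside). They suggested that this theorem extends to cliques joined by articulation sets. We show that if the articulation sets may overlap, the extension fails already for sets of two nodes. For the inequality obtained by summing over the cliques, we give a facet inducing structure on 198 nodes which is equivalent to no clique tree. We then prove that, unless NP = coNP, the facet inducing structures with two-node articulation sets do not form a class in NP.

If rank inequalities are used instead, and cliques may be attached along arbitrary separating sets, we obtain $2^{\Theta(n^2)}$ distinct facets.

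## 1. Introduction and notation.

Grötschel and Pulleyblank (1986) showed that clique tree inequalities induce facets of the travelling salesman polytope. Their Theorem 7.32 is a converse for graphs made of cliques joined by cutnodes. In their §8 they judge it likely that a suitable version of this converse holds when cutnodes are replaced by articulation sets.

This paper shows that, when articulation sets may overlap, their theorem cannot be carried even one size further. In §§3 and 4 we turn certain cubic graphs into facet inducing clique structures whose articulation sets have at most two nodes. In §§5–7 we show that these cubic graphs can encode every unsatisfiable formula. Hence no enlarged list of efficiently checkable axioms can describe the facet inducing structures, unless NP = coNP. In §8 we treat rank inequalities.

We write $K_n=[V,E]$ for the complete graph and $Q_T^n$ for the convex hull of the incidence vectors of its tours. For $W\subseteq V$, the sets $E(W)$ and $\delta(W)$ consist of the edges with two nodes and with exactly one node in $W$, respectively. We put $x(F)=\sum_{e\in F}x_e$. A tour is *tight* for an inequality if it satisfies it with equality. A *clique* is a maximal set of pairwise adjacent nodes. An *articulation set* is a minimal node set whose removal increases the number of components.

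A *linear forest* of a graph $G$ is a spanning subgraph whose components are paths, possibly single nodes. The largest number of edges in one is $\nu(G)$. In a spanning subgraph with degrees at most two, an *end* is a node of degree less than two. When ends are counted, an isolated node counts twice. Thus the number of ends is even, and the maximum linear forests are those with fewest ends.

A nonadjacent pair $uv$ is *augmenting* if $\nu(G+uv)>\nu(G)$. Equivalently, $u$ and $v$ are ends of different paths in some maximum linear forest. We call $G$ *path-maximal* if every nonadjacent pair is augmenting; see Bari and O'Sullivan (2015) for such graphs.

## 2. Clique structures.

We use the following standard facts, for $n\geq6$; see Grötschel and Pulleyblank (1986, §2).

- The degree equations $x(\delta(v))=2$ define the affine hull of $Q_T^n$.
- The inequalities $x_e\geq0$ induce distinct facets.
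- If $a^Tx\le a_0$ and $a'^Tx\le a_0'$ are *equivalent*, that is, induce the same facet, then for some $\rho>0$ and $\lambda\in\mathbb R^n$

$$a'_{uv}=\rho a_{uv}+\lambda_u+\lambda_v\qquad\text{for all } uv\in E.\tag{2.1}$$

**Definition 2.2.** A *clique structure* is a connected subgraph $C$ of $K_n$ whose cliques can be ordered $W_1,\dots,W_r$ so that, for $i\geq2$, the set $W_i\cap(W_1\cup\dots\cup W_{i-1})$ lies in one earlier clique and is an articulation set of $C$. The largest size of these sets is the *width* of $C$. The *inequality of* $C$ is

$$\sum_{i=1}^r x(E(W_i))\le s(C),$$

where $s(C)$ is the maximum of the left-hand side over all tours. We call $C$ *facet inducing* if this inequality is.

For a clique tree, of any width, this is the clique tree inequality. For width one it is the rank inequality of $C$, whose coefficients are 1 on the edges of $C$ and 0 elsewhere. Theorems 4.7 and 7.32 of Grötschel and Pulleyblank give the following.

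**Theorem 2.3.** *A clique structure of width one which is not a star is facet inducing if and only if it is a simple clique tree.*

This condition can be tested in polynomial time.

Later classes of inequalities go beyond clique trees by allowing nested sets, multipliers or cyclic intersection patterns. They include the path inequalities (Cornuéjols, Fonlupt and Naddef 1985), bipartition inequalities (Boyd and Cunningham 1991), binested inequalities (Naddef 1992) and ladder inequalities (Boyd et al. 1995).

The closest negative results concern unrestricted inequalities. Karp and Papadimitriou (1982) showed that no complete description of $Q_T^n$ is in NP unless NP = coNP. Papadimitriou and Wolfe (1988) showed that recognizing its facets is $D^p$-complete. Neither result excludes a good characterization within a treelike class such as that of Definition 2.2. We prove two theorems about this class.

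**Theorem 2.4.** *There is a clique structure of width two on 198 nodes which, for every $n\geq198$, induces a facet of $Q_T^n$ that no clique tree induces.*

**Theorem 2.5.** *Unless NP = coNP, the class of clique structures $C$ of width two which are facet inducing for $Q_T^n$, $n=|V(C)|$, is not in NP. This remains true for structures in which all cliques but one have at most four nodes, every node lies in at most four cliques, and all coefficients are 0, 1 or 2.*

One might instead keep the rank inequality when passing to larger width. The chain inequalities of Padberg and Hong (1980) then already supply further facets; see Naddef and Rinaldi (1993). The next theorem shows how many more there are. A *split graph* is a graph whose nodes can be partitioned into a pairwise adjacent set and a pairwise nonadjacent set.

**Theorem 2.6.** *If $m\geq1$ and $n\geq64m+104$, then rank inequalities of split graphs induce at least $2^{m^2}$ distinct facets of $Q_T^n$.*

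There are at most $2^{\binom n2}$ rank inequalities, so the order of the exponent is best possible. There are at most $(n+1)^{2n}$ clique trees.

## 3. Construction of the structures, validity.

**Construction 3.1.** Let $G_0$ be a cubic graph with $m$ edges. Add two isolated nodes $z,z'$ to obtain $G$. Let $K$ be the node set of $G$, and put $k=|K|$ and $\nu=\nu(G)$. For each edge $e$ of $G$ take four new nodes $p_e,q_e,p'_e,q'_e$. The graph $C(G_0)$ has the clique $K$ and, for each $e$, the cliques

$$e\cup\{p_e,q_e\},\qquad\{p_e,p'_e\},\qquad\{q_e,q'_e\}.$$

These are attached along the articulation sets $e$, $\{p_e\}$ and $\{q_e\}$. So $C(G_0)$ is a clique structure of width two, with the properties listed in Theorem 2.5. We regard it as a subgraph of $K_n$, $n\geq k+4m$, and denote its coefficient vector by $a$. Then $a$ is 2 on the edges of $G$, 1 on the other edges of $C(G_0)$, and 0 elsewhere.

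An edge of $E(K)$ is *plain* if it is not in $G$. A *full path* or *full cycle* is a hamiltonian path or cycle on $K$ which contains $\nu$ edges of $G$. Suppose a tour contains a full path and, for every $e$, one of the triples

$$\{p'_ep_e,\ p_eq_e,\ q_eq'_e\},\qquad\{p'_ep_e,\ wq_e,\ q_eq'_e\},\qquad\{p'_ep_e,\ p_eq_e,\ q_ew\}.\tag{3.2}$$

Here $w\in e$ is an end of the full path, and the letters $p,q$ may be interchanged. Such a tour has value at least $k-1+\nu+3m$. By the next lemma it is tight.

**Lemma 3.3.** *We have $s(C(G_0))=k+\nu+3m-1$. Every plain edge of a tight tour is an augmenting pair of $G$.*

**Proof.** Let $S$ be a tour and $L$ the set of its edges in $G$. Let $c_e$ count the edges of $S$ between $e$ and $\{p_e,q_e\}$, and let $d$ count the remaining edges of $S$ in $\delta(K)$. Let $h_e$ be the number of edges of $S$ with coefficient 0 at $p_e$ or $q_e$, plus the number of the edges $p_ep'_e,q_eq'_e$ missing from $S$. The degree equations on $K$ and at all $p_e,q_e$ give

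$$a(S)=k+|L|+3m-\tfrac12\Big(d+\sum_e h_e\Big).\tag{3.4}$$

If $d+\sum h_e>0$, the bound follows since $a(S)$ is an integer. Equality then forces $|L|=\nu$, so every plain edge of $S$ is augmenting.

Suppose $d+\sum h_e=0$. Then each $c_e$ is 0 or 2, and $z$ is an interior node of a path $P$ of $S\cap E(K)$. An end $u$ of $P$ is joined by $S$ to $p_e$ or $q_e$ for some $e=uv$. The second edge counted by $c_e$ must be at $v$. Hence $v$ is also an end of $S\cap E(K)$, and $e\notin S$.

The only possible cycle of $(S\cap E(K))+e$ is $P+e$. Deleting either edge at $z$ therefore leaves a linear forest, which can be chosen to contain $L+e$ and any given plain edge of $S$. So $|L|\le\nu-1$, and both assertions follow. ∎

## 4. Path-maximal graphs induce facets.

**Theorem 4.1.** *Let $G_0$ be cubic, connected, triangle-free and path-maximal. Suppose that some maximum linear forest of $G_0$ has a component consisting of one edge. Then $C(G_0)$ is facet inducing for $Q_T^n$ for all $n\geq k+4m$.*

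**Proof.** 1. Every node of $G_0$ has a non-neighbour, so it is an end of a maximum linear forest. Thus $G$ is path-maximal, and any two nonadjacent nodes of $G$ are the ends of a full path.

By (3.4) some tours are not tight. Let $b^Tx=b_0$ hold for all tight tours. We show that, after degree equations are added, $b$ is a multiple of $a$.

A *strand* is a path $p'_ep_eq_eq'_e$ or a single node outside $C(G_0)$. The ends of strands are *tips*. A full path followed by all strands, in any order and orientation, is a tight tour.

2\. Let $r,s$ be distinct tips, let $t$ be a tip of a strand containing neither, and let $u\in K$. There is a tight tour of this kind which runs $u,r,\dots,s,t$. Reversing the part from $r$ to $s$ gives

$$b_{ur}-b_{us}=b_{rt}-b_{st}.$$

The left-hand side is therefore independent of $u$. Adding degree equations, we may assume $b_{ur}=0$ for all $u\in K$ and all tips $r$. The same identity now shows that $b$ is constant on the edges joining tips of different strands. We make this constant zero by adding opposite multiples of the degree equations on $K$ and on the tips.

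3\. Fix $e$ and omit the subscript. Take a full path from $u$ to a node $w\in e$. Let $R$ denote a path through all other strands. By (3.2), each of the following completes a tight tour:

$$w\,q\,q'\,R\,p\,p'\,u,\qquad w\,q\,q'\,p\,p'\,R\,u,\qquad w\,q\,q'\,p'\,p\,R\,u,\qquad w\,q\,q'\,R\,p'\,p\,u.$$

Varying $R$ in the first shows that $b_{pt}$ is the same for all tips $t$ of other strands. We make it zero with the degree equation at $p$, and do likewise at every $p_f$ and $q_f$. Comparing the four tours then gives

$$b_{q'p}=b_{q'p'}=b_{pu}=0.$$

Here $u$ can be any node of $K\setminus e$: as $G$ is triangle-free, some $w\in e$ is nonadjacent to $u$.

For $f\neq e$, choose nonadjacent nodes $u\in f\setminus e$ and $w\in e$. Complete a full path from $u$ to $w$ by

$$w\,q_e\,q'_e\,p'_e\,p_e\,p_f\,p'_f\,R\,q'_f\,q_f\,u,$$

where $R$ runs through the remaining strands. Moving $R$ between $p_e$ and $p_f$ gives $b_{p_ep_f}=0$. By symmetry, $b$ now vanishes wherever $a$ does.

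Comparing the triples (3.2) for a fixed full path gives $b_{pq}=b_{wq}=b_{qq'}$. By symmetry again, the seven edges of $C(G_0)$ at $p_e$ or $q_e$ have a common value $\gamma_e$.

4\. All full paths have the same $b$-value. Hence all plain edges of a full cycle have the same value. Every plain edge lies on a full cycle together with $zz'$, so $b$ equals a constant $\kappa$ on the plain edges. It follows that all maximum linear forests of $G$ have the same $b$-value.

We now use rotations, as in Pósa (1976). Let $uy$ and $vy$ be distinct edges of $G$. The nodes $u,v$ are nonadjacent, so they are ends of different paths in a maximum linear forest $L$. We may assume that $y$ is not on the path of $u$. Then $y$ has degree two in $L$, and either of its edges can be replaced by $uy$. The edge $vy$ is one of these two edges or can replace one of them. Thus $b_{uy}=b_{vy}$.

Since $G_0$ is connected, $b$ equals a constant $\rho$ on its edges. The argument also shows that each edge of $G_0$ lies in a maximum linear forest.

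5\. Take a full cycle through $e=uv$ and replace $e$ by $u\,p_e\,p'_e\,R\,q'_e\,q_e\,v$. This tour has $k-1$ edges in $E(K)$, of which $\nu-1$ are in $G$, and $3m+1$ other edges of $C(G_0)$. It is therefore tight. Comparison with a tour from part 1 gives $\gamma_e=\rho-\kappa=:\gamma$.

Finally, let $e=uv$ be a component of a maximum linear forest $L$, and let $f$ be another edge of $L$. Join the other components of $L$ into a cycle by plain edges and delete $f$. Extend the resulting path by $p_f,p'_f$ at one end and by $q_f,q'_f$ at the other. Form a tour from this path, the path $p'_e\,p_e\,u\,v\,q_e\,q'_e$ and the remaining strands.

The three counts are now $k-2$, $\nu-1$ and $3m+2$, so this tour is tight too. It gives $\rho=2\gamma$. Hence $\kappa=\gamma$ and $b=\gamma a$. ∎

**Lemma 4.2.** *No facet of Theorem 4.1 is induced by a clique tree.*

**Proof.** Let $a'$ be the coefficient vector of an equivalent clique tree inequality. Its entries are 0, 1 or 2. Each node lies in at most one handle and one tooth, so for distinct $u,v,w$

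$$a'_{uv}=a'_{vw}=2\quad\text{implies}\quad a'_{uw}=2.\tag{4.3}$$

By (2.1), the alternating sum of $a'$ around any 4-cycle is $\rho$ times that of $a$.

Fix $e$ and omit the subscript. Since $G_0$ is cubic with more than four nodes, it has a path $uvw$ disjoint from $e$. From $a_{pq}+a_{p'q'}-a_{pq'}-a_{qp'}=1$ we see that $\rho$ is an integer. From $a_{uv}+a_{pp'}-a_{up}-a_{vp'}=3$ we then get $\rho=1$.

Suppose $a'_{pp'}\le1$. The last identity and its analogue for $vw$ force

$$a'_{pp'}=1,\qquad a'_{uv}=a'_{vw}=2,\qquad a'_{up}=a'_{wp'}=0.$$

Now $a_{uw}+a_{pp'}-a_{up}-a_{wp'}=2$ yields $a'_{uw}=1$, contrary to (4.3).

Thus $a'_{pp'}=2$, and likewise $a'_{qq'}=2$. The cycle $pp'q'q$ gives $a'_{pq}+a'_{p'q'}=3$. One of these two terms is 2, and then both are by (4.3), a contradiction. ∎

## 5. Critical pair systems.

To obtain many path-maximal graphs we start from a parity version of the forbidden pairs problem of Gabow, Maheshwari and Osterweil (1976).

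**Definition 5.1.** A *pair system* consists of a multigraph, a partition of its edges into pairs, and a node set $T$ of even size. Loops are allowed, and the nodes are called *points*. A *selection* contains at most one edge of each pair. Its *boundary* is the set of points where it has odd degree. The system is

- *feasible* if $T$ is the boundary of a selection;
- *critical* if it is infeasible, but $T\triangle\{x,y\}$ is a boundary for all distinct points $x,y$;
- *proper* if there is at least one pair, every pair has four distinct endpoints, and every point lies on an edge.

**Lemma 5.2.** *There is a nondeterministic polynomial time procedure which, given a formula in conjunctive normal form, rejects, accepts, or outputs a proper pair system, with the following properties.*

(a) *If the formula is satisfiable, no run accepts and every output is feasible.*

(b) *If it is unsatisfiable, some run accepts or outputs a critical system.*

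**Proof.** 1. For a formula with $r\geq1$ clauses take points $s_0,\dots,s_r$ and $T=\{s_0,s_r\}$. For each literal of clause $i$ add a path from $s_{i-1}$ to $s_i$. It has one edge paired with a loop, and one further edge for each occurrence of the complementary literal. The two edges belonging to two complementary occurrences form a pair. This system is feasible exactly when the formula is satisfiable.

2\. The procedure guesses a sequence of identifications of two points $x,y$. The new point belongs to $T$ if exactly one of $x,y$ did. The new system is feasible exactly when $T$ or $T\triangle\{x,y\}$ was a boundary. So feasibility is preserved, and an infeasible system can be reduced to a critical one.

3\. Delete all pairs of two loops. Reject if an edge $xy$, $x\ne y$, is paired with a loop or a parallel edge. This cannot happen in a critical system, since changing the choice in that pair would turn the boundary $T\triangle\{x,y\}$ into $T$.

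4\. Replace in turn each pair $\{xy,xz\}$ with three distinct endpoints by the pairs $\{ox,yz\}$ and $\{oy,xz\}$, where $o$ is a new point. Replace $T$ by $T'=T\triangle\{o,x\}$.

The two new pairs produce exactly the even proper subsets of $\{o,x,y,z\}$ as boundaries. Those containing $o$ become $\emptyset,\{x,y\},\{x,z\}$ when $\{o,x\}$ is added modulo two. Hence, for a set $A$ of old points, $T'\triangle A$ is a boundary exactly when $T\triangle A$ was one.

Criticality is preserved too. Given an old point $w$, choose $x'\in\{x,y,z\}\setminus\{w\}$ and an old selection with boundary $T\triangle\{x',w\}$. Let $D$ be the contribution of the old pair. The new pairs can produce $D\triangle\{x\}\triangle\{x'\}$ instead, which gives the boundary $T'\triangle\{o,w\}$.

5\. If no pair remains, accept if $T\neq\emptyset$ and reject otherwise. If a pair remains, output the system if it is proper and reject otherwise.

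A critical system is not rejected here. Indeed, let $U$ be a set of points which contains the endpoints of some pair and splits no pair. Every boundary meets $U$ evenly. Taking $x,y\in U$ shows that $T$ does too. If a point $y$ lay outside $U$, then $T\triangle\{x,y\}$ could not be a boundary. Thus the pairs connect all points. ∎

Let $\{e,f\}$ be a pair of a proper critical system. For $x\in e$ and $y\in f$, call $\{x,y\}$ *good* if some selection avoiding $e$ and $f$ has boundary $T\triangle\{x,y\}$.

**Lemma 5.3.** *At least two of these four sets are good.*

**Proof.** Write $e=xx'$ and $f=yy'$. Remove $e$ or $f$, if present, from a selection with boundary $T\triangle\{x,y\}$. This shows that a set other than $\{x',y'\}$ is good. Any of the four sets can play the role of $\{x',y'\}$. ∎

## 6. Construction of path-maximal graphs.

We join small graphs, called *pieces*, by edges called *wires*. A spanning subgraph *keeps* or *drops* each wire. A *cover* of a piece is a linear forest of it in which all degrees, with the kept wires included, are at most two. Its ends are counted with the kept wires included.

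A *crossing* is the cycle $a\,1\,c\,2\,b\,3\,d\,4$ with chords $13$ and $24$. It has one wire at each of its *ports* $a,b,c,d$, drawn left, right, top and bottom. It has the symmetries of a square. It is the Petersen graph minus two adjacent nodes, with neighbours $a,b$ and $c,d$ respectively, and is a flip-flop of Chvátal (1973).

**Lemma 6.1.** (a) *A crossing has a cover without ends if and only if the wires dropped are none, those at $a,b$, or those at $c,d$. The cover can be chosen so that its paths join opposite ports.*

(b) *If only the wire at $b$ is dropped, any node $\alpha$ can be the only end. Its path leaves by $a$ if $\alpha\in\{a,b\}$, by $c$ if $\alpha\in\{c,1,2\}$, and by $d$ if $\alpha\in\{d,3,4\}$.*

(c) *Let $\alpha,\beta$ be nonadjacent. There is a port such that, if its wire and either one of the perpendicular wires are dropped, some cover consists of two paths leading from the kept wires to $\alpha$ and $\beta$.*

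(d) *If the wires at $b$ and at one of $c,d$ are dropped, some cover consists of two paths starting at the kept wires, and the one not starting at $a$ ends at 1.*

**Proof.** (a) Use $a13b,\ c24d$, or the single path $a1c24d3b$. A cover without ends keeps two or four wires. A hamiltonian path between perpendicular ports would make the Petersen graph hamiltonian.

The table gives all cases of (b)–(d) up to symmetry.

| Part | Prescribed ends | Covers |
|---|---|---|
| (b) | $a$ | $a,\ c13b24d$ |
| (b) | $b$ | $a13b,\ c24d$ |
| (b) | $c$ | $c,\ a13b24d$ |
| (b) | $1$ | $c2b31,\ a4d$ |
| (b) | $2$ | $c13b2,\ a4d$ |
| (c) | $a,b$ | $a,\ c13d42b$ and $a,\ d42c13b$ |
| (c) | $a,c$ | $b24d31a,\ c$ and $b31a,\ d42c$ |
| (c) | $a,2$ | $b3d42,\ c1a$ and $b31c2,\ d4a$ |
| (c) | $1,2$ | $c1,\ a4d3b2$ and $c2,\ b3d4a1$ |
| (d) | $1$ | $a4d3b2,\ c1$ and $a4,\ d3b2c1$ |

∎

A *cap* is the hexagon $u_1v_1w_1u_2v_2w_2$ together with three *exits* $u,v,w$. Each exit is adjacent to the two nodes bearing its letter and has one wire. The automorphisms of a cap permute the exits arbitrarily, and one of them interchanges the subscripts. A cap is the Petersen graph minus a node. Frick and Singleton (2007) use this piece to force path ends, as we do.

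**Lemma 6.2.** (a) *Every cover of a cap has an end.*

(b) *If no wire is dropped, any node can be the only end, and its path leaves by the exit bearing its letter. If two wires are dropped, any hexagon node can be the only end.*

(c) *If only the wire at $w$ is dropped and $\alpha\neq u$, some cover consists of a path from $v$ to $\alpha$ and a path starting at $u$. If all wires are dropped, there is a hamiltonian path starting at any given node.*

(d) *Let $\alpha,\beta$ be nonadjacent. If a suitable one of the wires at $v,w$ is dropped, some cover consists of two paths leading from the kept wires to $\alpha$ and $\beta$.*

**Proof.** (a) Otherwise the Petersen graph would be hamiltonian.

(b) Up to symmetry the covers are

$$\{u,\ vv_1u_1w_2v_2u_2w_1w\},\qquad\{uu_1,\ vv_1w_1u_2v_2w_2w\},$$

$$\{uu_1v_1vv_2w_2ww_1u_2\},\qquad\{uu_1w_2ww_1u_2v_2vv_1\}.$$

(c) The first cover in (b) serves for $\alpha=w$. With $u$ and $v$ interchanged it serves for $\alpha=v$. For hexagon nodes use

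$$\{u,\ vv_1u_1w_2ww_1u_2v_2\},\quad\{uu_2,\ vv_2w_2ww_1v_1u_1\},\quad\{uu_1v_1,\ vv_2u_2w_1ww_2\}.$$

The third cover in (b) closes to a hamiltonian cycle of the cap, which proves the last assertion.

(d) If $\alpha=u$, use the two displayed covers containing the trivial path $u$, and the automorphisms fixing $u$. Suppose $u\notin\{\alpha,\beta\}$. The cap minus $u$ is a crossing with opposite ports $v,w$ and $u_1,u_2$. Apply Lemma 6.1(c), and attach $u$ to the path starting at $u_1$ or $u_2$. ∎

**Construction 6.3.** Let $\Pi$ be a proper pair system. The graph $G(\Pi)$ is built as follows.

*Grids.* For each pair $\{xx',yy'\}$ arrange four crossings in a $2\times2$ *grid*, and wire facing ports together. Wire each of the eight remaining ports to the exit $u$ of a new cap. The left and right caps are *at* $x$ and $x'$. The top and bottom caps are at $y$ and $y'$. A *line* is the set of three wires along a row or a column.

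*Points of $T$.* For each $x\in T$ take a single node $\tau_x$, and wire it to the exits $u$ of three new caps at $x$.

*Rings.* Arrange the caps at each point cyclically, and wire the exit $w$ of each to the exit $v$ of the next.

We call $u$ the *outer exit* of its cap and its wire an *outer wire*. The wires at $v$ and $w$ are *ring wires*.

The graph $G(\Pi)$ is cubic and triangle-free. Its number $N$ of caps is even. If $\Pi$ is critical, $G(\Pi)$ is connected, by part 5 of the proof of Lemma 5.2.

A point is *odd* or *even* according to the number of outer wires dropped at it. A cap is odd or even according to the number of its own wires dropped. Going once around a ring shows the following.

**(6.4)** At an even point, ring wires can be dropped so that all caps are even. At an odd point, they can be dropped so that one prescribed cap is the only odd one. In each case there are two complementary choices. In particular, one prescribed even cap which keeps its outer wire can be made to keep all three wires.

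To *realize* a selection, drop one of the two lines between the endpoints of each selected edge, and drop one wire at each $\tau_x$. If the selection has boundary $T\triangle A$, the odd points are those of $A$.

Unless stated otherwise, we then apply (6.4) and use the following *standard covers*. Crossings are covered by Lemma 6.1(a), so that paths run straight through them. Even caps get one end, by Lemma 6.2(b). Odd caps get two ends, by Lemma 6.2(c).

**Lemma 6.5.** *Let $J$ be a spanning subgraph with degrees at most two of a graph built from pieces, possibly with one extra edge $\alpha\beta$. Suppose every cycle of $J$ meets a cap which has a standard cover and contains neither $\alpha$ nor $\beta$. Then changing the covers of such caps turns $J$ into a linear forest with the same number of edges.*

**Proof.** A cycle can pass through such a cap only if the cap keeps all three wires. Say it uses $v$ and $w$, while a path entering at $u$ ends in the cap. Change the cover so that $u$ is linked to $w$ and the path entering at $v$ ends there. The cycle and the path merge into one path, and no other component changes. Repeat. ∎

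**Lemma 6.6.** *If $\Pi$ is feasible, no maximum linear forest of $G(\Pi)$ has an end in a crossing. If $\Pi$ is infeasible, every linear forest has at least $N+2$ ends.*

**Proof.** Each cap contains an end. If $\Pi$ is feasible, realizing a selection with boundary $T$ and applying Lemma 6.5 gives a linear forest with exactly $N$ ends. This proves the first assertion.

Conversely, consider a linear forest with exactly $N$ ends. Every cap has one end and is therefore even, so every point is even. Each $\tau_x$ drops one wire. By Lemma 6.1(a), a grid drops only whole lines, and never both a row and a column. Select an edge of $\Pi$ when exactly one of its two lines is dropped. This is a selection with boundary $T$. The second assertion follows because $N$ and the number of ends are even. ∎

**Proposition 6.7.** *If $\Pi$ is proper and critical, then $G(\Pi)$ satisfies the hypotheses of Theorem 4.1.*

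**Proof.** 1. Let $\alpha,\beta$ be nonadjacent. Call a piece *marked* if it contains one of them. We construct a spanning subgraph $J$ with degrees at most two such that:

- $J$ has $N+2$ ends, among them $\alpha$ and $\beta$;
- unmarked pieces have standard covers;
- every cycle of $J+\alpha\beta$ meets an unmarked cap.

Lemmas 6.5 and 6.6 then show that $\alpha\beta$ is augmenting. No cycle of $J$ will lie within a grid, since it would have to turn at all four crossings.

A *ray* from a crossing is the set of one or two wires leading straight from it to a cap. We shall use the following observation, and its transpose.

**(6.8)** Fix a row of the grid of $\{xx',yy'\}$ and one of its sides, say $x$. We can realize a selection avoiding this pair, and possibly drop the other row, so that the odd points are $x$ and one of $y,y'$. Moreover, the vertical rays from the fixed row to this second point meet no dropped row.

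This is clear if a good set contains $x$. Otherwise both $\{x',y\}$ and $\{x',y'\}$ are good, by Lemma 5.3. Choose the one whose second point is wired directly to the fixed row, and drop the other row.

2\. *Both nodes lie in one grid.* In each subcase we drop a horizontal and a vertical ray, after which all points are even.

If $\alpha,\beta$ lie in one crossing, take the port given by Lemma 6.1(c). Apply (6.8) to its line and side, drop the two rays from this crossing, and use the cover of that lemma. The paths from $\alpha$ and $\beta$ run straight to caps.

If their crossings share no line, realize a selection for any good set $\{x,y\}$. The marked crossing wired directly to $x$ drops that wire, and the other drops its ray towards $y$. Use Lemma 6.1(b) in both. Again the two paths run straight to caps.

If the crossings share a line, we may assume it is a row, with $\alpha$ on the left. By (6.8) both of the following options are available, with covers from Lemma 6.1(b).

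- The left crossing drops its left wire, and the right crossing drops a vertical ray. Then $J$ joins $\alpha$ to $\beta$ within the grid only if $\alpha\in\{a,b\}$ and $\beta\in\{a,1,4\}$.
- The right crossing drops its right wire, and the left crossing drops a vertical ray. Then $J$ joins them within the grid only if $\alpha\in\{b,2,3\}$ and $\beta\in\{a,b\}$.

Both options fail only for $\alpha=b$ and $\beta=a$. These two nodes are adjacent, so one option succeeds.

3\. *The node $\alpha$ is an outer exit wired to a grid, and $\beta$ lies in this grid or is the outer exit at the other end of the same line.* We may assume that $\alpha$ is wired to a left port $\alpha^*=a$. Let $\beta^*=\beta$ if $\beta$ is in the grid. Otherwise let $\beta^*$ be the port wired to $\beta$.

Suppose $\alpha^*$ and $\beta^*$ are adjacent. By symmetry $\beta$ is node 1 of the crossing of $\alpha^*$. Use (6.8) and Lemma 6.1(d). Let the cap of $\alpha$ keep all wires and have the end $\alpha$. The path from $\alpha$ then stops in the crossing at a node other than $\beta$.

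Otherwise apply part 2 to $\alpha^*,\beta^*$, and modify the result as follows.

- If the wire $\alpha\alpha^*$ is kept, let the cap keep all wires and have the end $\alpha$. Then $\alpha\alpha^*$ is a component.
- If it is dropped, restore it. The cap now drops one ring wire. Cover it by Lemma 6.2(c), with $\alpha$ as a trivial path. This prolongs the path of $\alpha^*$ to $\alpha$ and preserves the number of ends.

Do the same for $\beta$ if $\beta\ne\beta^*$; its cap is at a different point. A path from $\alpha$ to $\beta$ still meets an unmarked cap. So does any cycle of $J$ through a marked cap, since it uses a ring wire.

4\. *Both nodes are at the same point $x$,* that is, each lies in a cap at $x$ or equals $\tau_x$. Realize a selection with boundary $T\triangle\{x,y\}$ for some $y\neq x$. In doing so we can keep any one prescribed outer wire.

Below, at most one marked cap has a path joining two of its wires. A cycle of $J$ through that cap uses a ring wire and hence meets an unmarked cap. So only a path from $\alpha$ to $\beta$ needs attention.

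Suppose $\beta=\tau_x$. Let $\tau_x$ drop two wires, so that $x$ is even. If $\alpha$ is a hexagon node, let $\tau_x$ keep a wire to an unmarked cap, and use Lemma 6.2(b). If $\alpha$ is an exit, let its cap keep all wires and have the end $\alpha$. The wire at $\alpha$ does not lead to $\tau_x$, so it leads to an unmarked cap, directly or along a line.

Suppose $\alpha,\beta$ lie in one cap. Keep its outer wire and make it the odd cap. By (6.4) we may choose which ring wire it drops, so Lemma 6.2(d) applies. One of the two paths continues along a ring wire to an unmarked cap.

Suppose $\alpha,\beta$ lie in different caps $F,F'$. Choose the names so that $\alpha$ is a hexagon node if either is. Keep the outer wire of $F'$. If $F$ is wired to $\tau_x$, let this be the wire which $\tau_x$ drops. Make $F$ the odd cap, and let $F'$ keep all wires and have the end $\beta$. If $F$ drops all wires, cover it by a hamiltonian path from $\alpha$.

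Otherwise $F$ keeps two wires. The path from $\beta$ can reach $F$ before an unmarked cap only along a ring wire from $F'$. It cannot enter $F$ at $\alpha$, for then $\alpha$ and $\beta$ would both be exits, joined by that wire. By Lemma 6.2(c) we can therefore give $F$ the end $\alpha$, while the path from $\beta$, if it enters in this way, stops at another node.

5\. *All remaining positions.* A node at the point $x$ has the single *anchor* $x$. A node of a crossing has two anchors, the points to which that crossing is directly wired. Since part 4 does not apply, $\alpha$ and $\beta$ have distinct anchors $x$ and $y$.

Realize a selection with boundary $T\triangle\{x,y\}$, using lines that miss the marked crossings. This is possible because no grid contains two of them. Treat $\alpha$ as follows, and $\beta$ likewise.

- If $\alpha$ lies in a crossing, drop the wire from this crossing to $x$ and use Lemma 6.1(b).
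- If $\alpha=\tau_x$, drop a second wire at $\tau_x$.
- If $\alpha$ lies in a cap, make this the odd cap. Cover it by Lemma 6.2(c) so that the path from $\alpha$ does not leave by the outer wire unless $\alpha$ is the outer exit.

No marked cap has a path joining two wires, and ring wires from marked caps lead to unmarked caps. So a path from $\alpha$ to $\beta$ avoiding unmarked caps would join an outer exit to a node of its grid, or to the opposite outer exit of its line. These are the positions of part 3, possibly with $\alpha$ and $\beta$ interchanged. Hence $G(\Pi)$ is path-maximal.

6\. It remains to find a component with one edge. Realize a selection with boundary $T\triangle\{x,y\}$, and let the odd cap at $x$ keep its outer wire. It then drops exactly one wire.

Give it the second cover in the proof of Lemma 6.2(b), with the exit of the dropped wire in the role of $u$. The edge $uu_1$ is then a component. There are $N+2$ ends, and every cycle meets another cap. Lemmas 6.5 and 6.6 complete the proof. ∎

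## 7. Clique structures of width two.

**Proof of Theorem 2.4.** Let $G_0$ consist of a ring of three caps whose outer exits are wired to one further node. It is cubic, connected and triangle-free, with 28 nodes and 42 edges. Frick and Singleton (2007) proved that it has no hamiltonian path, but acquires one whenever an edge is added. (It is their graph $K_4[H_1,H_2,H_3]$ with each $H_i$ the Petersen graph.) So it is path-maximal, with $\nu=26$.

Drop one outer wire, and cover its cap as in part 6 above. Keep all other wires and use standard covers elsewhere. Lemma 6.5 gives a linear forest with four ends, hence a maximum one, in which one component is a single edge.

Theorem 4.1 and Lemma 4.2 now apply. The structure $C(G_0)$ has $30+4\cdot42=198$ nodes, and its right-hand side is 181. ∎

**Proof of Theorem 2.5.** Let $\Pi$ be proper. If $\Pi$ is critical, then $C(G(\Pi))$ is facet inducing by Proposition 6.7 and Theorem 4.1.

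If $\Pi$ is feasible, then by Lemma 6.6 no nonadjacent pair in a crossing is augmenting. By Lemma 3.3, no tight tour contains such a pair as an edge. The face of $C(G(\Pi))$ thus lies in several distinct facets $x_e=0$, and is not a facet.

Suppose that the class in the theorem is in NP. Given a formula, run the procedure of Lemma 5.2. If it outputs $\Pi$, construct $C(G(\Pi))$, which has polynomial size. Then guess and check a certificate that this structure is facet inducing. Some run accepts if and only if the formula is unsatisfiable. Hence NP = coNP. ∎

## 8. Rank inequalities of split graphs.

The inequalities of this section have the form of the 2-matching inequalities of Edmonds (1965), with a bipartite graph in place of the matching formed by the teeth.

**Proposition 8.1.** *Let $B$ be a bipartite graph with sides $X$ and $Y=V\setminus X$, and put $\nu=\nu(B)$. Suppose that*

(i) *every nonadjacent pair with one node on each side is augmenting;*

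(ii) *each side contains three isolated nodes, and at least four components are single edges;*

(iii) *$\nu$ is odd.*

*Then $x(E(X))+x(E(B))\le|X|+(\nu-1)/2$ induces a facet of $Q_T^n$.*

**Proof.** 1. By the degree equations, the left-hand side equals $|X|+g(x)/2$, where

$$g(x)=x(E(B))-x(\delta(X)\setminus E(B)).$$

On a tour $g$ is even and at most $\nu$. So the inequality is valid, and it is tight when $g=\nu-1$.

Consider a linear forest in $\delta(X)$ with an even number of edges and a path of odd length. It extends to a tour by edges within the sides: arrange its odd paths cyclically with alternating orientations, and insert the other paths at the junctions. Suitable subforests of $B$ with $\nu-1$ and $\nu-3$ edges therefore show that the face is nonempty and proper.

2\. Let $b^Tx=b_0$ hold on all tight tours, and let $z_1,z_2,z_3\in X$ be isolated in $B$. Adding degree equations, we may assume that $b$ vanishes on $z_2z_3$ and on the edges of $E(X)$ at $z_1$.

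Let $u,v$ be two other nodes of $X$. By (i) and (ii), $u$ is an end of a maximum linear forest. After deleting one suitable edge, $u$ and $v$ are ends of different paths. At least three odd paths remain, hence at least four. So the forest extends to a cycle on $V\setminus\{z_1,z_2,z_3\}$ containing $uv$ and another edge of $E(X)$.

Inserting the $z_i$ into these two edges in any way gives a tight tour. Inserting all three into $uv$ in different orders gives $b_{uz_i}=0$ for all $u$ and $i$. Next insert $z_2z_3$ into the other edge, and put $z_1$ either into $uv$ or between $z_2$ and $z_3$. This gives $b_{uv}=0$. Thus $b$ vanishes on $E(X)$. In the same way we make it vanish on $E(Y)$.

3\. If $L$ is a maximum linear forest, then $b(L-e)=b_0$ for all $e\in L$. So $b$ equals $\rho=b_0/(\nu-1)$ on $L$. Every edge $uy$ of $B$ lies in such an $L$: take one with the end $u$ and, if necessary, exchange $uy$ for an edge at $y$.

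If $uy\in\delta(X)\setminus E(B)$, then by (i) some $L+uy$ extends to a tight tour. This gives $b_{uy}=-\rho$. Hence $b^Tx=\rho g(x)$. ∎

**Lemma 8.2.** *Let $B_0$ be a bipartite graph on $r$ nodes, and let $n\geq2r+16$. There is a graph $B$ on $n$ nodes satisfying (i)–(iii) in which all augmenting pairs of $B_0$ are present and still augmenting. Edges of $B_0$ between retained nodes are retained.*

**Proof.** Suppose a node $u$ of the current graph is an end of no maximum linear forest. Then deleting $u$ lowers $\nu$ by one or two.

If it lowers $\nu$ by two, delete $u$. Every maximum linear forest restricts to a maximum one. If it lowers $\nu$ by one, keep $u$ and attach a new pendant node to it. This leaves $\nu$ unchanged and makes both nodes ends of a maximum linear forest.

Both operations preserve augmenting pairs, and possible ends remain possible ends. We reach a graph with at most $2r$ nodes, each of which is an end of some maximum linear forest.

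Now add non-augmenting edges between the sides, one at a time, until (i) holds. Maximum linear forests remain maximum. Finally add four or five disjoint edges, so that $\nu$ is odd, and fill up with isolated nodes, at least three on each side. Condition (i) persists because every node can be an end. ∎

**Proof of Theorem 2.6.** Let $R\subseteq\{1,\dots,m\}^2$ and $M=m+1$. Define a digraph with nodes $s,s'$, $v_0,\dots,v_M$ and $w_1,\dots,w_M$, where $w_0=w_M$. For $1\le i,j\le M$, add paths $g_i^-g_ig_i^+$ and $h_j^-h_jh_j^+$ on new nodes, with arcs in both directions. Add also the arcs

$$v_{i-1}\to g_i^-,\qquad g_i^+\to v_i,\qquad s\to g_i^+,\qquad g_i^-\to s',$$

$$w_{j-1}\to h_j^-,\qquad h_j^+\to w_j,\qquad s'\to h_j^+,\qquad h_j^-\to v_0,$$

$$v_{i-1}\to w_j\ \text{ if }(i,j)\in R,\qquad w_{j-1}\to v_i\ \text{ if }(i,j)\notin R.$$

A hamiltonian path from $s$ to $v_M$ traverses each three-node path consecutively. Exactly one $g$-path, say the $i$th, and exactly one $h$-path, say the $j$th, are traversed from $+$ to $-$. The other traversals force it to use both $v_{i-1}\to w_j$ and $w_{j-1}\to v_i$. Only one of these arcs is present, so there is no such path.

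If $(i,j)\notin R$, adding $v_{i-1}\to w_j$ creates one. It makes the two backward traversals, runs from $v_0$ to $v_{i-1}$, goes around from $w_j$ to $w_{j-1}$, and finishes from $v_i$ to $v_M$.

Replace each node $t$ by a four-node path from $t^{\rm in}$ to $t^{\rm out}$, and each arc $t\to t'$ by the edge $t^{\rm out}t'^{\rm in}$. This gives a bipartite graph $B_0$ on $4(8M+3)=32m+44$ nodes. As $s^{\rm in}$ and $v_M^{\rm out}$ have degree one, its hamiltonian paths correspond to those just considered. So $v_{i-1}^{\rm out}w_j^{\rm in}$ is an edge for $(i,j)\in R$ and an augmenting pair otherwise.

Apply Lemma 8.2. All these nodes are retained, since row $M$ and column $M$ miss $R$. Proposition 8.1 now gives a facet inducing rank inequality of a split graph, whose coefficients on $2m$ specified nodes record $R$.

Place these nodes, and three isolated nodes of $Y$, in the same positions for all $R$. If two of the inequalities are equivalent, the edges at the three isolated nodes force $\lambda=0$ in (2.1). The inequalities then coincide, and so do the sets $R$. ∎

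## 9. Concluding remarks.

For the structures of Definition 2.2, width one is the exact limit of Theorem 2.3. At width two new facets appear. Unless NP = coNP, no rules for gluing or pruning can describe all the facet inducing structures by derivations of polynomial length with efficiently checkable steps.

Our results have three limitations.

- The articulation sets of $C(G_0)$ overlap, and the proof depends on this. We make no claim about structures whose distinct articulation sets are pairwise disjoint.
- The reduction in Theorem 2.5 is nondeterministic. It does not establish coNP-hardness under deterministic reductions.
- In §8 the sets along which cliques are attached separate the graph, but they may be large and need not be minimal.
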